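\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\bH}{\mb{H}}
\newcommand{\hH}{\hat{\mb{H}}}
\newcommand{\hW}{\hat{\mb{W}}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\game}{\mathscr{G}}
\newcommand{\nash}{\textup{NE}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\inner}[2]{\langle #1,\, #2 \rangle}
\newcommand{\fro}[1]{\| #1 \|_F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Guarantees for Learning\\ Continuous-Action Graphical Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barik and Honorio showed that block-regularized least squares, applied to perturbed equilibria of a continuous-action graphical game, returns a game whose equilibria are $\epsilon$-Nash equilibria of the true one. It also returns the true graph if the weights are large enough. We give a short proof of this theorem. The proof applies Bernstein's inequality once, and then combines the optimality condition with the positive semidefiniteness of the Gram matrix. It needs neither a primal-dual witness nor a sample version of mutual incoherence. For $n$ players with $k$-dimensional actions and in-degree at most $d$, it also lowers the sample size from $\mathcal{O}(k^5d^3\log(dnk))$ to $\mathcal{O}(k^2d^2\log(nk))$.
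\end{abstract}

\section{INTRODUCTION}

When self-interested agents respond to one another, their settled behavior is commonly modeled as a Nash equilibrium. An observer usually sees only that behavior, measured with error, and would like to know who responds to whom.

\paragraph{Graphical Games.}
In a graphical game \cite{KLS}, the players are the vertices of a graph, and a payoff depends only on the actions of a player and its in-neighbors. We consider games in which an action is a vector of bounded length and each player tries to match a linear function of its neighbors' actions.

\paragraph{Learning Graphical Games.}
Barik and Honorio \cite{BH} learn such a game by regressing each player's observed actions on those of all the others, with a group penalty. Their Theorem~1 guarantees recovery of approximate equilibria and of the graph. Its proof follows the primal-dual witness method \cite{Wai} and rests on ten lemmas. These include a net argument for the least sample eigenvalue, a concentration bound for an inverse matrix, a transfer of incoherence from the population to the sample in the manner of \cite{RWL}, and four separate bounds on noise terms. We know of no other proof of the theorem.

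\paragraph{Related Work.}
For discrete actions, \cite{HO} studied the learning of linear influence games and \cite{GH} that of sparse polymatrix games. For continuous actions, \cite{Leng} considered quadratic games on networks, \cite{BH2} applied the witness method to nonparametric utilities, and \cite{Xin} recovered the graph by actively probing the players.

The estimator of \cite{BH} is a multivariate group lasso \cite{OWJ} with noisy covariates. \cite{SFT} analyzed the bias that such noise causes in the ordinary lasso, and \cite{LST} gave a general support recovery theorem for penalized estimators. Both assume incoherence of a sample matrix, so using them here would still require the transfer step. \cite{DZ} analyzed a corrected lasso starting from entrywise concentration of the Gram matrix, as we do for the uncorrected one.

Our deterministic tools are borrowed. Case~1 below is the basic inequality for the lasso \cite[Chapter~6]{BvdG}. Case~2 excludes false edges through positivity of a Schur complement, as van de Geer and B\"uhlmann do \cite[Lemma~6.2]{vdGB}. Applying incoherence to a population matrix and treating the rest as a remainder is an idea found, for example, in \cite{RWRY}.

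\paragraph{Our Contribution.}
The simplification comes from one observation. The theorem of \cite{BH} requires the penalty to exceed a fixed multiple of the noise parameter $\sigma^2$, however many samples there are. As a result, the sample Gram matrix need only be within $2\sigma^2$ of the matrix $\bH$ on which incoherence is assumed. If the least eigenvalue of $\bH$ on a player's neighborhood is large compared with $\sigma^2$, an error of that size is harmless. If it is small, the accuracy promised by the theorem already follows from the basic inequality. A single entrywise estimate therefore supplies all the probability we need.

The argument also closes a gap. The noise in \cite{BH} has variance \emph{proxy} $\sigma^2$, but the proofs of Lemmas~1 and~2 there treat $\sigma^2$ as the variance. For instance, zero noise and zero equilibria give a zero Gram matrix, contrary to that Lemma~1. Our proof uses only the proxy.

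\section{PRELIMINARIES}

We use the model of \cite{BH}. Player $i\in\{1,\dots,n\}$ has a nonempty compact action set $\actions_i\subset\real^k$ and a set $S_i$ of in-neighbors, with $i\notin S_i$ and $|S_i|\le d$, where $d\ge1$. The players outside $S_i\cup\{i\}$ form the set $S_i^c$. For a game $\game$, the set $\nash_\epsilon(\game)$ consists of the joint actions from which no player can gain more than $\epsilon$ by deviating alone, and $\nash(\game)=\nash_0(\game)$.

\paragraph{Parametric Payoffs.}
The true game $\game$ has weights $W^*_{ij}\in\real^{k\times k}$, which are nonzero exactly when $j\in S_i$, and payoffs
\[
u_i(\mb{x})=-\Big\|x_i-\sum_{j\ne i}W^*_{ij}x_j\Big\|_2 .
\]
We write $W_{\max}$ for the largest absolute value of an entry of these weights. Thus $\fro{W^*_{ij}}\le kW_{\max}$.

\paragraph{Sampling.}
The data are $\mb{x}^t=\mb{x}^{*t}+\mb{e}^t$ for $t=1,\dots,T$, where the $\mb{x}^{*t}\in\nash(\game)$ are arbitrary fixed equilibria. The noise coordinates are independent and centered. Each coordinate $e$ is sub-Gaussian with variance proxy $\sigma^2>0$, meaning that $\mathbb{E}\exp(\theta e)\le\exp(\sigma^2\theta^2/2)$ for all real $\theta$. Its variance is then at most $\sigma^2$. We let $\mb{X},\mb{X}^*,\mb{E}\in\real^{T\times nk}$ have rows $\mb{x}^t,\mb{x}^{*t},\mb{e}^t$ respectively.

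\paragraph{Norms and Notations.}
A player or set of players in a subscript selects the corresponding blocks of $k$ coordinates, and $-i$ stands for all players but $i$. For the three data matrices the subscript selects columns, and for a matrix with $k$ columns it selects rows. We write $\fro{\cdot}$ and $\inner{\cdot}{\cdot}$ for the Frobenius norm and inner product, $\|\cdot\|_{2,2}$ for the spectral norm, and $\|\cdot\|_1$ for the sum of the absolute values of all entries.

\section{MAIN RESULT}

We make the three assumptions of \cite{BH}, for every player $i$.

\begin{assumption}[Budgeted actions]\label{as:budget}
Every $x_i\in\actions_i$ has $\|x_i\|_2\le b$.
\end{assumption}

\begin{assumption}[Maximum zero utility]\label{as:zero}
Every $\mb{x}^*\in\nash(\game)$ has $u_i(\mb{x}^*)=0$.
\end{assumption}

\begin{assumption}[Mutual incoherence]\label{as:inc}
Let $\bH=\frac1T\mb{X}_{-i}^{*\T}\mb{X}^*_{-i}+\sigma^2\mb{I}$. For a constant $\alpha\in(0,1]$ and all $j\in S_i^c$, the matrix $\mb{M}_j=\bH_{jS_i}\bH_{S_iS_i}^{-1}$ has $\|\mb{M}_j\|_1\le1-\alpha$.
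\end{assumption}

The norm in Assumption~\ref{as:inc} is the one specified in \cite[Lemma~2]{BH}. The estimator is also unchanged:
\begin{equation}\label{eq:est}
\hat W_{i\cdot}\in\arg\min_{W_{i\cdot}}\ \frac1T\sum_{t=1}^T\Big\|x_i^t-\sum_{j\ne i}W_{ij}x_j^t\Big\|_2^2+\lambda\sum_{j\ne i}\fro{W_{ij}} .
\end{equation}
Let $\hat\game$ be the game with weights $\hat W_{ij}$. Let $C_{\min,i}\ge\sigma^2$ be the least eigenvalue of $\bH_{S_iS_i}$, and put
\[
\delta_i=\frac{\lambda\sqrt{|S_i|}}{C_{\min,i}}\quad(\delta_i=0\text{ if }S_i=\emptyset),
\qquad \epsilon=b\max_i|S_i|\,\delta_i,
\qquad \kappa=\max(\sigma,b).
\]
The following theorem contains that of \cite{BH}, whose original constants are restored in Corollary~\ref{cor:BH}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:budget}--\ref{as:inc} hold, let $p\in(0,1)$, and set $\eta=24\sigma\kappa\sqrt{\log(4n^2k^2/p)/T}$. Suppose that
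\begin{equation}\label{eq:hyp}
kd\,\eta\le\sigma^2
\qquad\text{and}\qquad
\lambda\ge\frac{24k}{\alpha}\max(\sigma^2W_{\max},\,\eta).
\end{equation}
Then, with probability at least $1-p$, the following hold for every choice of minimizers in \eqref{eq:est}.
\begin{enumerate}
\item Every joint action with $x_i=\sum_{j\ne i}\hat W_{ij}x_j$ for all $i$ lies in $\nash_\epsilon(\game)$. If the action sets are convex, then also $\nash(\hat\game)\subseteq\nash_\epsilon(\game)$ and $\nash(\game)\subseteq\nash_\epsilon(\hat\game)$.
\item If $\fro{W^*_{ij}}>\delta_i$ for all $j\in S_i$, then $\{j:\hat W_{ij}\ne0\}=S_i$. When this condition holds for all players, $\hat\game$ and $\game$ have the same graph.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mb{D}$ be the expectation of $\frac1T\mb{E}^\T\mb{E}$, which is diagonal with entries in $[0,\sigma^2]$. Put $\mb{P}=\frac1T\mb{X}^{*\T}\mb{E}$ and $\mb{Q}=\frac1T\mb{E}^\T\mb{E}-\mb{D}$. Bernstein's inequality and a union bound give the next lemma, as computed in Appendix~\ref{app}.

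\begin{lemma}[Entrywise concentration]\label{lem:noise}
With probability at least $1-p$, all entries of $\mb{P}$ and $\mb{Q}$ are at most $\eta/4$ in absolute value.
\end{lemma}

We work on this event, and the rest of the proof is deterministic. Fix a player $i$, drop the index $i$ from $S_i$, $\delta_i$ and $C_{\min,i}$, and let $s=|S|$. Stack the transposed weights into $\mb{W}^*,\hW\in\real^{(n-1)k\times k}$, so that $\mb{W}^*_j=W_{ij}^{*\T}$ and $\hW_j=\hat W_{ij}^\T$, and let $\bDelta=\hW-\mb{W}^*$. We shall prove claim~2 together with the bound
\begin{equation}\label{eq:goal}
\sum_{j\ne i}\fro{\bDelta_j}\le s\delta ,
\end{equation}
and then deduce claim~1.

\paragraph{The optimality condition.}
Let $\hH=\frac1T\mb{X}_{-i}^\T\mb{X}_{-i}$ and $\mb{R}=\frac1T\mb{X}_{-i}^\T(\mb{X}_i-\mb{X}_{-i}\mb{W}^*)$. Assumption~\ref{as:zero} gives $\mb{X}_i-\mb{X}_{-i}\mb{W}^*=\mb{E}_i-\mb{E}_{-i}\mb{W}^*$, and so
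\[
\mb{R}=(\mb{P}+\mb{Q})_{-i,i}-(\mb{P}+\mb{Q}+\mb{D})_{-i,-i}\,\mb{W}^* .
\]
A column of $\mb{W}^*$ has at most $kd$ nonzero entries. By \eqref{eq:hyp}, each entry of $\mb{R}$ therefore has absolute value at most $\frac\eta2+\frac\eta2kdW_{\max}+\sigma^2W_{\max}\le\frac{\alpha\lambda}{12k}$. Hence $\fro{\mb{R}_j}\le\alpha\lambda/12$.

Put $\mb{U}=\hH\bDelta$. The squared loss has gradient $2(\mb{U}-\mb{R})$ at $\hW$. Optimality thus gives $\mb{U}=\mb{R}-\frac\lambda2\mb{Z}$, where $\fro{\mb{Z}_j}\le1$ and $\inner{\hW_j}{\mb{Z}_j}=\fro{\hW_j}$. Consequently, for all $j\ne i$,
\begin{equation}\label{eq:kkt}
\fro{\mb{U}_j}\le\Big(\frac12+\frac{\alpha}{12}\Big)\lambda,
\qquad
\inner{\hW_j}{\mb{U}_j}\le-\Big(\frac12-\frac{\alpha}{12}\Big)\lambda\,\fro{\hW_j}.
\end{equation}

\paragraph{Case 1: $s=0$ or $\alpha C_{\min}\le10\sigma^2\sqrt s$.}
Since $\hH$ is positive semidefinite, \eqref{eq:kkt} gives
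\[
0\le\inner{\bDelta}{\hH\bDelta}=\inner{\hW}{\mb{U}}-\inner{\mb{W}^*}{\mb{U}}
\le-\frac{5\lambda}{12}\sum_j\fro{\hW_j}+\frac{7\lambda}{12}\sum_j\fro{\mb{W}^*_j}.
\]
By the triangle inequality, $\sum_j\fro{\bDelta_j}\le\frac{12}5\sum_{j\in S}\fro{\mb{W}^*_j}$. If $s=0$, this says that $\hW=\mb{0}$, as required. If $s\ge1$, then
\[
\fro{\mb{W}^*_j}\le kW_{\max}\le\frac{\alpha\lambda}{24\sigma^2}\le\frac5{12}\,\delta .
\]
This proves \eqref{eq:goal}. It also shows that the hypothesis of claim~2 cannot hold in this case.

\paragraph{Case 2: $s\ge1$ and $\alpha C_{\min}>10\sigma^2\sqrt s$.}
The matrix $\mb{B}=\hH-\bH$ is a submatrix of $(\mb{P}+\mb{P}^\T+\mb{Q})+(\mb{D}-\sigma^2\mb{I})$. If $J$ is either $S$ or a single player other than $i$, then $\mb{B}_{JS}$ has at most $kd$ rows and columns, so
\begin{equation}\label{eq:B}
\|\mb{B}_{JS}\|_{2,2}\le kd\,\eta+\|\mb{D}-\sigma^2\mb{I}\|_{2,2}\le2\sigma^2\le\frac{\alpha C_{\min}}{5\sqrt s}.
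\end{equation}
In particular, the least eigenvalue of $\hH_{SS}$ is at least $\frac45C_{\min}$. Define $\mb{V}$ by $\hH_{SS}\mb{V}_S=\mb{U}_S$ and $\mb{V}_{S^c}=\mb{0}$. We will show that $\bDelta=\mb{V}$. By \eqref{eq:kkt} and \eqref{eq:B},
\begin{equation}\label{eq:V}
\fro{\mb{V}}\le\frac{5}{4C_{\min}}\cdot\frac{7\lambda\sqrt s}{12}\le\frac34\,\delta,
\qquad
\fro{(\mb{B}\mb{V})_j}\le\frac{3\alpha\lambda}{20}\quad\text{for all }j\ne i .
\end{equation}
Let $j\in S^c$. Because $\mb{V}$ is supported on $S$, we have $(\bH\mb{V})_j=\mb{M}_j(\bH\mb{V})_S$, that is,
\[
(\hH\mb{V})_j=\mb{M}_j(\mb{U}-\mb{B}\mb{V})_S+(\mb{B}\mb{V})_j .
\]
The triangle inequality over the entries of $\mb{M}_j$ gives $\fro{\mb{M}_j\mb{Y}_S}\le\|\mb{M}_j\|_1\max_{l\in S}\fro{\mb{Y}_l}$ for any $\mb{Y}$. Assumption~\ref{as:inc}, \eqref{eq:kkt} and \eqref{eq:V} now yield
\[
\fro{(\hH\mb{V})_j}\le(1-\alpha)\Big(\frac12+\frac\alpha{12}+\frac{3\alpha}{20}\Big)\lambda+\frac{3\alpha\lambda}{20}
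\le\Big(\frac12-\frac{7\alpha}{60}\Big)\lambda .
\]
The matrix $\hH(\bDelta-\mb{V})$ vanishes on $S$, while $\bDelta-\mb{V}$ equals $\hW$ on $S^c$. Positive semidefiniteness and \eqref{eq:kkt} therefore give
\[
0\le\inner{\bDelta-\mb{V}}{\hH(\bDelta-\mb{V})}
=\sum_{j\in S^c}\inner{\hW_j}{\mb{U}_j-(\hH\mb{V})_j}
\le-\frac{\alpha\lambda}{30}\sum_{j\in S^c}\fro{\hW_j}.
\]
Thus $\hW_{S^c}=\mb{0}$. It follows that $\hH_{SS}\bDelta_S=\mb{U}_S$, so $\bDelta=\mb{V}$ and $\fro{\bDelta}\le\delta$. This proves \eqref{eq:goal}. It also proves claim~2, since $\fro{\mb{W}^*_j}>\delta$ forces $\hW_j\ne\mb{0}$.

\paragraph{From weights to equilibria.}
For a joint action $\mb{x}$, let $a_i=\sum_{j\ne i}W^*_{ij}x_j$ and $\hat a_i=\sum_{j\ne i}\hat W_{ij}x_j$. By \eqref{eq:goal} and Assumption~\ref{as:budget}, $\|\hat a_i-a_i\|_2\le|S_i|\delta_ib\le\epsilon$. If $x_i=\hat a_i$ for all $i$, then $u_i(\mb{x})\ge-\epsilon$ for all $i$. Payoffs are never positive, so $\mb{x}\in\nash_\epsilon(\game)$.

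If $\actions_i$ is convex, the best responses of player $i$ in $\game$ and in $\hat\game$ are the projections of $a_i$ and $\hat a_i$ onto $\actions_i$. Projection does not increase distances, so they lie within $\epsilon$ of each other. Both payoffs are $1$-Lipschitz in $x_i$, and hence a best response in either game loses at most $\epsilon$ in the other. This completes claim~1.
\end{proof}

\paragraph{Choice of $\lambda$.}
Theorem~1 of \cite{BH} asks that $\lambda$ exceed each of eleven quantities. We need only the last of them, $24\sigma^2kW_{\max}/\alpha$. After collecting terms, the accuracy parameter in that theorem is
\[
\delta_i^{\mathrm{BH}}=\frac{2k\sqrt{k|S_i|}}{C_{\min,i}}\Big(\frac\lambda2+\frac{5\alpha\lambda}{24(1-\alpha)}+\sigma^2\sqrt k\,W_{\max}\Big)\ \ge\ k^{3/2}\delta_i .
\]
Recovery of $\nash_\epsilon(\game)$ there means the containment stated below, which is what the proof in \cite{BH} derives. The sample size and the qualification ``with high probability'' appear there in the proof and the paragraph after it. We make both explicit.

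\begin{corollary}[Theorem 1 of \cite{BH}]\label{cor:BH}
Let $\game$ have at least one edge and satisfy Assumptions~\ref{as:budget}--\ref{as:inc}. Let $\lambda>24\sigma^2kW_{\max}/\alpha$, let $p\in(0,1)$, and let
\begin{equation}\label{eq:T}
T\ge576\,\frac{\kappa^2}{\sigma^2}\,\max\Big(kd,\frac1{W_{\max}}\Big)^2\log\frac{4n^2k^2}{p}.
\end{equation}
With probability at least $1-p$, both of the following hold.
\begin{enumerate}
\item Every joint action with $x_i=\sum_{j\ne i}\hat W_{ij}x_j$ for all $i$ lies in $\nash_{\epsilon'}(\game)$, where $\epsilon'=b\max_i|S_i|\delta_i^{\mathrm{BH}}$.
\item If $\fro{W^*_{ij}}>2\delta_i^{\mathrm{BH}}$ for all $i$ and all $j\in S_i$, then the graph is recovered exactly.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition \eqref{eq:T} says that $kd\,\eta\le\sigma^2$ and $\eta\le\sigma^2W_{\max}$, so \eqref{eq:hyp} holds. Apply Theorem~\ref{thm:main} and use $\delta_i\le\delta_i^{\mathrm{BH}}$.
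\end{proof}

\paragraph{Sample and Time Complexity.}
Theorem~\ref{thm:main} needs $\mathcal{O}(k^2d^2\log(nk/p))$ samples, with a constant that depends only on $b/\sigma$. The same is true of Corollary~\ref{cor:BH} whenever $\game$ has a nonzero equilibrium $\mb{x}^*$. Indeed, for a player $i$ maximizing $\|x_i^*\|_2$, Assumption~\ref{as:zero} gives $\|x_i^*\|_2\le dkW_{\max}\|x_i^*\|_2$, so $1/W_{\max}\le kd$. If there is no nonzero equilibrium, the data are pure noise, and the constant in the corollary may also depend on $W_{\max}$. As noted in \cite{BH}, problem \eqref{eq:est} is a second-order cone program, so interior point methods solve it in polynomial time \cite{BV}.

\paragraph{Concluding Remarks.}
The proof in \cite{BH} passes through two further assertions: that no false edge is selected, and that every block has error at most $\delta_i^{\mathrm{BH}}$, however small the weights. Under its tacit hypothesis $\mb{D}=\sigma^2\mb{I}$, our argument gives these as well. Case~2 uses its condition on $C_{\min}$ only to obtain the final bound in \eqref{eq:B}. When $\mb{D}=\sigma^2\mb{I}$, that bound holds for every player with $S_i\ne\emptyset$ once $kd\,\eta\le\alpha\sigma^2/(5\sqrt d)$, which takes $\mathcal{O}(\alpha^{-2}k^2d^3\log(nk/p))$ samples.

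Neither here nor in \cite{BH} does $\epsilon$ tend to zero as $T$ grows, because \eqref{eq:est} does not correct for the noise in its covariates. A corrected loss such as that of \cite{DZ} is a natural candidate for removing this bias.

\appendix
\section{Proof of Lemma \ref{lem:noise}}\label{app}

We use Bernstein's inequality in the following form \cite[Theorem~2.10 and Corollary~2.11]{BLM}. If $\xi_1,\dots,\xi_T$ are independent and $\mathbb{E}|\xi_t|^r\le\frac{r!}2vc^{r-2}$ for all $t$ and all integers $r\ge2$, then for $u>0$,
\[
\Pr\Big(\Big|\frac1T\sum_{t=1}^T(\xi_t-\mathbb{E}\xi_t)\Big|\ge u\Big)\le2\exp\Big(-\frac{Tu^2}{2(v+cu)}\Big).
\]

\begin{proof}
Each entry of $\mb{P}$ or $\mb{Q}$ is a centered average of $T$ independent products $ye$. Here $e$ is a coordinate of $\mb{e}^t$, and $y$ is a coordinate of $\mb{x}^{*t}$ or of $\mb{e}^t$. Integrating the Chernoff bound $\Pr(|e|>z)\le2\exp(-z^2/(2\sigma^2))$ gives $\mathbb{E}e^{2r}\le2\,r!\,(2\sigma^2)^r$. Equilibrium coordinates are bounded by $b$, so $\mathbb{E}y^{2r}\le2\,r!\,(2\kappa^2)^r$ for both kinds of $y$. By the Cauchy--Schwarz inequality,
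\[
\mathbb{E}|ye|^r\le2\,r!\,(2\sigma\kappa)^r .
\]
Take $v=16\sigma^2\kappa^2$, $c=2\sigma\kappa$ and $u=\eta/4$, and note that $u\le\sigma\kappa$ by \eqref{eq:hyp}. A given entry then exceeds $\eta/4$ in absolute value with probability at most
\[
2\exp\Big(-\frac{Tu^2}{36\sigma^2\kappa^2}\Big)=\frac{p}{2n^2k^2}.
\]
A union bound over the $2n^2k^2$ entries finishes the proof.
\end{proof}

\end{document}
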